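# On the Polynomiality of the BFGS Method Applied to the Multiplicative Penalty Function and to Karmarkar's Potential Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear programming problem of size $L$ with $n$ variables and $m$ inequality constraints, whose feasible region is bounded and whose optimal value is zero. We prove that the unmodified BFGS method solves it in polynomially many iterations by minimizing one fixed function. The method starts from an interior point of size $O(L)$ with the identity matrix, and may use any exact or Wolfe line search. The function may be the convex multiplicative penalty function or its nonconvex logarithm, Karmarkar's potential function. For the potential function with exponent $2m$ and an exact or strong Wolfe line search, $O(\sqrt n\,mL\log^4 2n)$ iterations suffice. With an explicit line search, the total is $O(m^2n^{1.5}L\log^4 2n)$ arithmetic operations, and no iteration solves a linear system. Exact arithmetic is assumed.

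## 1. Introduction

An interior method for linear programming spends most of its time on the linear system that defines its search direction. The multiplicative penalty function of Iri and Imai [1] suggests a way to avoid this system. It turns the whole problem into the minimization of one smooth convex function, so a general-purpose minimization method can be run on it. For the Newton method, Imai [2] obtained a bound of $O(m^4L)$ iterations, which Sturm and Zhang [3] later brought down to $O(mL)$. We ask whether polynomiality survives when the Newton method is replaced by the BFGS method, which uses gradients only.

The known theory of the BFGS method does not answer this question. Its global analysis, from Powell [4] to Ding, Jin, Yang and Zhou [5], assumes convexity and a bounded Hessian. Jin and Mokhtari [6] assume a strong form of self-concordance instead, and their bounds contain the trace of the initial matrix relative to the Hessian at the minimizer. The multiplicative penalty function has an unbounded Hessian and no minimizer, and it is not self-concordant. Its logarithm, the potential function of Karmarkar [7] in the affine form of Gonzaga [8], is not even convex. On nonconvex functions the BFGS method can fail (Dai [9]).

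Polynomial bounds are known for algorithms specially designed to use quasi-Newton ideas. Gondzio and Sobral [10] interleave quasi-Newton steps with Newton steps. Vladu [11] follows the central path and maintains a preconditioner by finite differences of gradients. He also remarks that it is unclear whether the classical quasi-Newton methods have good bounds on linear and semidefinite programs.

This paper gives such bounds for the classical BFGS method, without restarts, rescaling or damping of the update. Under the assumptions of Section 2, and with exact line search, it needs

- $O(nmL\log^4 2n)$ iterations on the function of [1], and
- $O(\sqrt n\,mL\log^4 2n)$ iterations on the potential function with exponent $2m$.

The second bound also holds for strong Wolfe steps, and both remain polynomial for arbitrary Wolfe steps. The proof extends to conic, and in particular semidefinite, programming.

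The second bound gives $O(m^2n^{1.5}L\log^4 2n)$ arithmetic operations, against $O(m^2n^2L)$ for the Newton version with dense elimination. For $m=O(n)$ it is Karmarkar's bound $O(n^{3.5}L)$ up to the logarithmic factor. Specially designed algorithms, including that of [11], have better bounds, and we do not analyze rounding errors.

The proof has three parts. First, a determinantal function of the BFGS matrix and the gradient contracts at each short step. It extends the excentricity of Dunagan and Harvey [12], which is also used in [11]; determinant arguments for BFGS appear in [4] and in Rodomanov and Nesterov [13]. Second, we take the Iri–Imai matrix as the reference matrix of this function, even when the objective is the nonconvex potential. Third, we show that BFGS iterates cannot drift far along a level set, so that the reference matrix seldom has to be changed.

## 2. Preliminaries

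The problem is
$$\min\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax\ge b,$$
with $A\in\mathbf R^{m\times n}$ and $c\ne0$. Let $X$ be its feasible region and $\operatorname{Int}X=\{x\mid Ax>b\}$. As in [2], we assume:

1) $X$ is bounded.
2) A point $x_0\in\operatorname{Int}X$ is given.
3) The optimal value is zero.

Put $\Phi(w)=-\sum_i\ln w_i$. Fix an exponent $q=m+p$ with $p\ge1$, and define on $\operatorname{Int}X$
$$f(x)=q\ln c^{\mathrm T}x+\Phi(Ax-b),\qquad F=e^f,$$
$$\eta=\nabla f,\qquad H=\frac{\nabla^2F}{F}=\nabla^2f+\eta\eta^{\mathrm T}.$$
For $q=m+1$, $F$ is the function of [1]. The potential $f$ is unbounded below on the bounded set $\operatorname{Int}X$, so it is never convex.

**The method.** Let $P$ be either $F$, in which case we set $\theta=1$, or $f$, in which case $\theta=0$. Write $g_k=\nabla P(x_k)$. From any positive definite $B_0$, the BFGS method computes
$$s_k=-\alpha_kB_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,$$
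$$B_{k+1}=B_k-\frac{B_ks_ks_k^{\mathrm T}B_k}{s_k^{\mathrm T}B_ks_k}+\frac{y_ky_k^{\mathrm T}}{y_k^{\mathrm T}s_k}
=B_k-\frac{g_kg_k^{\mathrm T}}{\gamma_k}+\frac{y_ky_k^{\mathrm T}}{\pi_k},\tag{1}$$
where $\alpha_k>0$. Here and below
$$\gamma_k=g_k^{\mathrm T}B_k^{-1}g_k,\qquad \pi_k=y_k^{\mathrm T}s_k,\qquad \sigma_k=-g_k^{\mathrm T}s_k.$$

Fix $0<c_1<c_2<1$. A step is *admissible* if $x_{k+1}\in\operatorname{Int}X$, if
$$\pi_k\ge(1-c_2)\sigma_k,\tag{2}$$
and if at least one of the following holds:
$$g_{k+1}^{\mathrm T}s_k\le0,\tag{3}$$
$$P(x_{k+1})\le P(x_k)-c_1\sigma_k.\tag{4}$$
Conditions (2) and (4) are the Wolfe conditions. An admissible step is *regular* if (3) holds, or if $P=f$ and $g_{k+1}^{\mathrm T}s_k\le\sigma_k$. Thus exact line searches give regular steps, and so do strong Wolfe line searches on $f$. Such steps exist unless the search ray ends at an optimal solution. Admissible steps decrease $F$ and keep $B_k$ positive definite.

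The method stops when it finds a point with $c^{\mathrm T}x\le\varepsilon$. Put
$$\Delta=q\ln\frac{c^{\mathrm T}x_0}{\varepsilon}+\Phi(Ax_0-b)-\min_{x\in\operatorname{Int}X}\Phi(Ax-b),$$
so that $f(x)\ge f(x_0)-\Delta$ whenever $c^{\mathrm T}x\ge\varepsilon$. Write $f_k=f(x_k)$, and define the *depth* of step $k$ by
$$d_k=f_k-\min_{0\le t\le1}f(x_k+ts_k).$$

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_1$ for the spectral and trace norms of matrices. For positive definite $M,M'$, let $D(M,M')=\sum_i|\ln\mu_i|$, where the $\mu_i$ are the eigenvalues of $M^{-1}M'$. Define
$$\Omega(B,g,M)=g^{\mathrm T}(B+M)^{-1}g\;\frac{\det(B+M)^3}{\det B\,(\det M)^2},$$
$$M(x)=F(x)^\theta H(x),\qquad \Omega_k=\Omega(B_k,g_k,M(x_k)),\qquad \kappa=\sqrt n+\frac n{\sqrt p}\le2n.$$
The letter $C$ denotes constants depending only on $c_1,c_2$, and may change from line to line.

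**Conic problems.** We also allow the constraint $Ax-b\in\mathcal K$, where $\mathcal K$ is a regular convex cone and $\Phi$ is a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with parameter $m$. An example is $-\ln\det$ on matrices of order $m$. In this case $\operatorname{Int}X$ is the set of strictly feasible points, and we put $\kappa=2n$.

Let $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_w$ be the inner product and norm given by $\Phi''(w)$. We use these standard properties [14], which are elementary for $\mathcal K=\mathbf R^m_+$:

- $\Phi(tw)=\Phi(w)-m\ln t$.
- $|\Phi'''(w)[\bar v,v,v]|\le2\|\bar v\|_w\|v\|_w^2$.
- If $\|v\|_w<1$, then $w+v$ is interior to $\mathcal K$.
- If $v\in\mathcal K$, then $\|v\|_w\le-\Phi'(w)[v]$.

Everything in Section 3 except Corollary 3.1 holds for conic problems.

## 3. Main Propositions

All steps below are admissible.

**Claim 3.1.** Let $M$ be positive definite with $Ms_k=y_k$, and let $\beta=\pi_k/\sigma_k$. The ratio $\Omega(B_{k+1},g_{k+1},M)/\Omega(B_k,g_k,M)$ is at most $1+(1-\beta)^2$. If $|1-\beta|\le1$, it is at most $1/(2-(1-\beta)^2)$. □

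**Claim 3.2.** For $g\neq0$ and positive definite $B,M$,
$$g^{\mathrm T}M^{-1}g\le\Omega(B,g,M)\le8^ne^{2D(B,M)}\,g^{\mathrm T}M^{-1}g.$$
Along a smooth path of positive definite matrices $M$,
$$\Bigl|\frac{d}{dt}\ln\Omega(B,g,M)\Bigr|\le2\|M^{-1/2}\dot MM^{-1/2}\|_1.$$
In particular, replacing $M$ by $M'$ changes $\ln\Omega$ by at most $2D(M,M')$. □

**Lemma 3.1.** $H$ is positive definite, and $\frac12\le\eta^{\mathrm T}H^{-1}\eta\le2$. □

For linear programming with $q=m+1$, the convexity and the lower bound are due to Iri and Imai [1].

**Lemma 3.2.** For every step,
$$\ln\Omega_{k+1}-\ln\Omega_k\le C\kappa(1+d_k)+2\theta n(f_k-f_{k+1}).\quad\square$$

**Lemma 3.3.** There are $\delta,\tau_0>0$, depending only on $c_1,c_2$, with the following property. If $j\le k\le j+n$ and $d_j+\dots+d_{k-1}\le\tau:=\tau_0/\log^42n$, then
$$\ln\Omega_k-\ln\Omega_j\le-2\delta(k-j)+\tfrac12\delta\kappa+2\theta n(f_j-f_k).\quad\square$$

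**Lemma 3.4.** Suppose that $c^{\mathrm T}x_k>\varepsilon$ for $0\le k\le N$. Put $\Gamma=\Delta$ if all steps are regular, and $\Gamma=\Delta+\Delta^2/p$ otherwise. Then $\sum_{k<N}d_k\le C\Gamma$. □

**Theorem 3.1.** Assume 1)–3). Apply the BFGS method with admissible steps to $F$ or to $f$, from any positive definite $B_0$. If $c^{\mathrm T}x_k>\varepsilon$ for $0\le k\le N$, then, with $\Gamma$ as in Lemma 3.4,
$$N\le C\bigl(n+D(B_0,M(x_0))+\theta n\Delta+\kappa\,\Gamma\log^42n\bigr).\quad\square$$

Regular steps can be found without an exact line search.

**Lemma 3.5.** Put $\xi=-B_k^{-1}g_k$ and $z=x_k$. Repeat
$$z\leftarrow z-\frac1{200}\,\frac{\eta(z)^{\mathrm T}\xi}{\xi^{\mathrm T}H(z)\xi}\,\xi$$
until $c^{\mathrm T}z\le\varepsilon$ or $x_{k+1}=z$ satisfies (2). In the latter case the step is regular. The first $N$ such searches make at most $C(N+\Delta)$ repetitions in total. □

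**Corollary 3.1.** Consider a linear programming problem with integer data of size $L$ that satisfies 1)–3). Let $x_0$ have size $O(L)$, and let $B_0=I$. The BFGS method finds a point that can be rounded to an optimal vertex within the following numbers of iterations.

| Function | Regular steps | Arbitrary admissible steps |
|---|---|---|
| $f$ with $q=2m$ | $O(\sqrt n\,mL\log^42n)$ | $O(\sqrt n\,mL^2\log^42n)$ |
| $F$ with $q=m+1$ | $O(nmL\log^42n)$ | $O(nm^2L^2\log^42n)$ |

For $f$ with $q=2m$ and the search of Lemma 3.5, the total number of arithmetic operations is $O(m^2n^{1.5}L\log^42n)$. □

## 4. Proofs

The method and $\Omega$ are invariant under linear changes of variables. Multiplying $F$ by a constant, and also $B_0$ if $P=F$, changes neither the iterates nor the ratios of the $\Omega_k$. We may therefore *normalize* at any chosen point $x$, so that $F(x)=1$ and $H(x)=M(x)=I$.

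**Proof of Claim 3.1:** Drop the index $k$ and write $+$ for $k+1$. We may take $M=I$, so that $y=s$. Put
$$\rho=g^{\mathrm T}(B+I)^{-1}g/\gamma\in(0,1),\qquad Z=B+I-gg^{\mathrm T}/\gamma.$$
The formulas for a rank-one change give
$$\det Z=(1-\rho)\det(B+I),\qquad \omega:=g^{\mathrm T}Z^{-1}g=\frac{\rho\gamma}{1-\rho}.$$
We have $Zs=s$. The matrix $B_++I=Z+ss^{\mathrm T}/|s|^2$ is obtained from $Z$ by raising this eigenvalue from 1 to 2, so $\det(B_++I)=2\det Z$.

The component of $g$ along $s$ has squared length $\sigma^2/\pi=a\omega$, for some $0<a\le1$. Passing to $g_+=g+s$ multiplies this component by $1-\beta$ and preserves the orthogonal one. Hence
$$g_+^{\mathrm T}(B_++I)^{-1}g_+=\omega\bigl(1-a+\tfrac12a(1-\beta)^2\bigr).$$
The determinant formula for the BFGS update gives
$$\frac{\det B}{\det B_+}=\frac{s^{\mathrm T}Bs}{\pi}=\frac{\sigma^2}{\gamma\pi}=\frac{a\rho}{1-\rho}.$$
The ratio in the claim is therefore
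$$8\rho(1-\rho)\,a\bigl(1-a+\tfrac12a(1-\beta)^2\bigr)\le2a-\bigl(2-(1-\beta)^2\bigr)a^2.$$
Both bounds follow. □

**Proof of Claim 3.2:** Take $M=I$ and $B=\operatorname{diag}(b_i)$. Then
$$\Omega=\sum_i\frac{g_i^2}{1+b_i}\prod_j\frac{(1+b_j)^3}{b_j},$$
which gives the first assertion. With $G=(B+I)^{-1}$,
$$\frac d{dt}\ln\Omega=\operatorname{tr}\Bigl[\Bigl(3G-\frac{Ggg^{\mathrm T}G}{g^{\mathrm T}Gg}-2I\Bigr)\dot M\Bigr].$$
The matrix in parentheses lies between $-2I$ and $I$, which gives the second assertion. For the last, use the path $(M')^t$, $0\le t\le1$. □

**Proof of Lemma 3.1:** Put $w=(Ax-b)/c^{\mathrm T}x$, so that $f=p\ln c^{\mathrm T}x+\Phi(w)$. For a vector $\xi$, define
$$u=\frac{c^{\mathrm T}\xi}{c^{\mathrm T}x},\qquad v=\frac{A\xi}{c^{\mathrm T}x}-uw,\qquad \zeta=\eta^{\mathrm T}\xi-u.$$
Let $\bar u,\bar v$ be the corresponding quantities for a vector $h$, and let a dot denote differentiation with respect to $x$ in the direction $h$. Then
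$$\dot w=\bar v,\qquad \dot u=-\bar uu,\qquad \dot v=-\bar uv-u\bar v.$$
Differentiating $\eta^{\mathrm T}\xi=pu+\Phi'(w)[v]$, we get
$$h^{\mathrm T}\nabla^2f\,\xi=\langle\bar v,v\rangle_w+p\bar uu-\bar u\,\eta^{\mathrm T}\xi-u\,\eta^{\mathrm T}h.\tag{5}$$
Consequently
$$\xi^{\mathrm T}H\xi=\|v\|_w^2+(p-1)u^2+\zeta^2.\tag{6}$$

We have $|u|\le\|v\|_w$. Otherwise $w+v/u=A\xi/(u\,c^{\mathrm T}x)$ would lie in $\mathcal K$, and $\xi/u$ would be a recession direction of $X$. Thus
$$pu^2\le\xi^{\mathrm T}H\xi,\qquad(\eta^{\mathrm T}\xi)^2\le2(u^2+\zeta^2)\le2\,\xi^{\mathrm T}H\xi.\tag{7}$$
If (6) vanishes, then $A\xi=0$, and so $\xi=0$ by boundedness. This proves definiteness and the upper bound.

For the lower bound take $\xi=x^*-x$, with $x^*$ optimal. Then $u=-1$ and $v=(Ax^*-b)/c^{\mathrm T}x\in\mathcal K$. With $V=-\Phi'(w)[v]\ge\|v\|_w$, we obtain $\eta^{\mathrm T}\xi=-(p+V)$ and
$$\xi^{\mathrm T}H\xi\le V^2+(p-1)+(p-1+V)^2\le2(p+V)^2.\quad\square$$

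The remaining proofs need two lemmas on the variation of $H$. In the notation above, put
$$\nu(h)=(\|\bar v\|_w^2+p\bar u^2)^{1/2},\qquad \ell(h)=\nu(h)+|\eta^{\mathrm T}h|.$$
By (6) and (7),
$$\tfrac12(h^{\mathrm T}Hh)^{1/2}\le\ell(h)\le2\sqrt2\,(h^{\mathrm T}Hh)^{1/2}.\tag{8}$$

**Lemma 4.1.** Normalize at $x$.

(a) The derivative of $H$ at $x$ in the direction $h$ satisfies $\|\dot H\|\le10\,\ell(h)$ and $\|\dot H\|_1\le C\kappa\,\ell(h)$.

(b) The ball of radius $1/100$ about $x$ lies in $\operatorname{Int}X$. On this ball $\frac12\le F\le2$ and $|\eta|\le2$. Moreover, $H$ and $FH$ lie between $\frac12I$ and $2I$ there, and are Lipschitz with an absolute constant.

**Proof:** From (5), $\dot\zeta=\langle\bar v,v\rangle_w-\bar u\zeta+(p\bar u-\eta^{\mathrm T}h)u$. Differentiating (6) then gives
$$\xi^{\mathrm T}\dot H\xi=-2\bar u|\xi|^2+\Phi'''(w)[\bar v,v,v]+2(\zeta-u)\langle\bar v,v\rangle_w+2(p\bar u-\eta^{\mathrm T}h)u\zeta.$$
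By (6) and (7), these four quadratic forms in $\xi$ have spectral norms at most
$$2|\bar u|,\qquad 2\|\bar v\|_w,\qquad 4\|\bar v\|_w,\qquad 2(\sqrt p\,|\bar u|+|\eta^{\mathrm T}h|).$$
This proves the spectral bound, and also the trace bound in the conic case.

For linear programming, the first form has trace norm $2n|\bar u|\le2n\nu(h)/\sqrt p$, and the last two have rank at most two. For the second, write $v_i/w_i=l_i^{\mathrm T}\xi$. By (6), $\sum_il_il_i^{\mathrm T}\preceq I$, so $\sum_i|l_i|^4\le\sum_i|l_i|^2\le n$. The matrix of the second form is $-2\sum_i(\bar v_i/w_i)l_il_i^{\mathrm T}$. By the Cauchy–Schwarz inequality its trace norm is at most $2\sqrt n\,\|\bar v\|_w$. This proves (a). (The factor $\sqrt n$ arises here as it does in Karmarkar's partial updating [7].)

For (b), let $|h|\le1/100$. Then $A(x+h)-b=c^{\mathrm T}x\,((1+\bar u)w+\bar v)$ is interior to $\mathcal K$, because $|\bar u|\le\|\bar v\|_w\le|h|$. Put $a(t)=(h^{\mathrm T}H(x+th)h)^{1/2}$. By (a) and (8), $a'\le15a^2$, so $a\le1/85$ on $[0,1]$. Along the segment, $H$ therefore changes by a factor at most $e^{29/85}$, and $F$ by a factor at most $e^{2/85}$. The product of these factors is less than 2. The remaining assertions follow from (a) and (7). □

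**Lemma 4.2.** For a step of depth $d$ from $x$ to $x+s$, let $\Theta=\int_0^1\ell(s)\,dt$, where $\ell$ is evaluated at $x+ts$. Then $\Theta\le4(\sqrt d+d)$. On the segment, $H$ lies between $e^{-10\Theta}H(x)$ and $e^{10\Theta}H(x)$. If $d\le1$, then $s^{\mathrm T}H(x)s\le Cd$.

**Proof:** We use the projective transformation that makes the potential convex (Bayer and Lagarias [15]). Put
$$\rho=\frac{c^{\mathrm T}(x+s)}{c^{\mathrm T}x},\qquad \mu=\frac{t\rho}{1-t+t\rho},\qquad\chi(\mu)=f(x+ts).$$
Both $w$ and $1/c^{\mathrm T}(x+ts)$ are affine in $\mu\in[0,1]$. If $w_0,w_1$ are the values of $w$ at the two ends, then
$$\chi(\mu)=\text{const}-p\ln(1-\mu+\mu/\rho)+\Phi((1-\mu)w_0+\mu w_1).\tag{9}$$
Hence $\chi''>0$, $|\chi'''|\le2(\chi'')^{3/2}$, and $\sqrt{\chi''}\,d\mu=\nu(s)\,dt$.

Since $\chi(1)\le\chi(0)$, the interval $[0,1]$ splits into at most two pieces, on each of which $\chi$ is monotone with variation at most $d$. Orient a piece so that $\chi$ increases, and use the parameter $a=\int\sqrt{\chi''}\,d\mu\in[0,l]$. The slope $\omega=\chi'/\sqrt{\chi''}\ge0$ satisfies $d\omega/da\ge1-\omega$, so $\omega\ge1-e^{-a}$. Integration gives
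$$d\ge l-1+e^{-l}\ge\frac{l^2}{2+l},$$
so $l\le\sqrt{2d}+d$. Also $\int_0^1|\eta^{\mathrm T}s|\,dt\le2d$. This bounds $\Theta$.

The comparison of $H$ follows from Lemma 4.1(a). Together with (8), it gives $(s^{\mathrm T}H(x)s)^{1/2}\le2e^{5\Theta}\Theta$. □

**Proof of Lemma 3.2:** Normalize at $x_k$ and drop the index. By Lemma 4.2, $H$ and $\nabla^2F$ lie between $\Lambda^{-1}I$ and $\Lambda I$ on the segment, where $\Lambda=e^{C(1+d)}$. By (7), $-M\preceq\nabla^2P\preceq M$, so $|y|\le\Lambda|s|$. Since $F$ decreases, Taylor's formula gives $\sigma\ge|s|^2/(2\Lambda)$. With (2), this yields $\pi\ge|s|^2/(C\Lambda)$ and $\beta\le2\Lambda^2$.

The matrix
$$M'=I-\frac{ss^{\mathrm T}}{|s|^2}+\frac{yy^{\mathrm T}}\pi\tag{10}$$
is positive definite and satisfies $M's=y$. At most two of its eigenvalues differ from 1. Each is at most $1+|y|^2/\pi$, and their product is $\pi/|s|^2$. Hence $D(I,M')\le C(1+d)$.

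Change the third argument of $\Omega$ from $I$ to $M'$, apply Claim 3.1, and change it back to $I$. This increases $\ln\Omega$ by at most $C(1+d)$. Next move the third argument along $H(x_k+ts)$ to $H(x_{k+1})$. By Claim 3.2 and Lemma 4.1(a), this costs at most $C\kappa\Theta\le C\kappa(1+d)$. Finally, multiplying it by $F(x_{k+1})^\theta$ costs at most $2\theta n(f_k-f_{k+1})$. □

To prove Lemma 3.3 we must keep the iterates near their starting point. Steps $s_0,\dots,s_{T-1}$ could in general travel a distance $(T\sum|s_k|^2)^{1/2}$. The next lemma shows that, for short BFGS steps, the factor $\sqrt T$ can be replaced by a squared logarithm.

**Lemma 4.3.** Consider $T\ge1$ BFGS steps through $x_0,\dots,x_T$. Put $\Pi=\sum_{k<T}\pi_k$ and $\lambda=\lceil\log_22T\rceil$. Suppose that there are symmetric matrices $M_k$ and a number $K\ge1$ such that, for $0\le j\le k<T$:

(i) $\frac12I\preceq M_k\preceq2I$ and $\|M_k-M_j\|\le K|x_k-x_j|$;

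(ii) $|y_k-M_ks_k|\le K|s_k|^2$;

(iii) $|s_k|^2\le K\pi_k$ and $\sigma_k\le K\pi_k$;

(iv) $|x_k-x_j|^2\le K|g_k^{\mathrm T}(x_k-x_j)|+K\Pi$.

If $\lambda^2\sqrt\Pi$ is smaller than a positive constant depending only on $K$, then the diameter $R$ of $\{x_0,\dots,x_T\}$ is at most $C_K\lambda^2\sqrt\Pi$. Here $C_K$ denotes constants depending only on $K$.

**Proof:** For an interval $J=[a,b]$ of step indices, put
$$\Pi(J)=\sum_{a\le k\le b}\pi_k,\qquad G(J)=\sum_{a<k\le b}\frac1{\gamma_k}.$$
Call $J$ a *block* if $\Pi(J)G(J)\le\epsilon_0$, where $\epsilon_0>0$ depends only on $K$ and is chosen below. Single indices are blocks, and so are subintervals of blocks.

*Step 1. The steps in a block are nearly conjugate.* Let $S$ and $Y$ have the columns $s_k/\sqrt{\pi_k}$ and $y_k/\sqrt{\pi_k}$, $k\in J$. Write $Y^{\mathrm T}S=W+U$, where $W$ is lower triangular with unit diagonal and $U$ is strictly upper triangular. We show by induction on the length of the block that
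$$\|U\|\le\tfrac18,\qquad\|W-I\|\le\tfrac14,\qquad\|S\|\le2,\qquad\|Y\|\le5.\tag{11}$$
The empty block is trivial. Assume (11) for $J$ without its last index. By (iii) we then have the provisional bound $\|S\|\le2+\sqrt K$.

We first estimate $E=Y-M_aS$ by a dyadic decomposition, as in the Rademacher–Menshov inequality. Its $k$-th column is
$$\frac{y_k-M_ks_k}{\sqrt{\pi_k}}+(M_k-M_a)\frac{s_k}{\sqrt{\pi_k}}.$$
By (ii) and (iii), the first terms form a matrix of Frobenius norm at most $K^2\sqrt\Pi$. For the second terms put $k^{(r)}=a+2^r\lfloor(k-a)/2^r\rfloor$, so that
$$M_k-M_a=\sum_{r=0}^{\lambda-1}\bigl(M_{k^{(r)}}-M_{k^{(r+1)}}\bigr).$$
Fix $r$ and group the columns by the value $j=k^{(r)}$, which determines $j'=k^{(r+1)}\in\{j,j-2^r\}$. One group contributes a matrix of norm at most
$$K|x_j-x_{j'}|\,\|S\|\le K\|S\|^2\,\Pi([j',j-1])^{1/2}.$$
The intervals $[j',j-1]$ are disjoint. The squared norm of a matrix is at most the sum of the squared norms of its column groups. So each $r$ contributes at most $K\|S\|^2\sqrt\Pi$, and
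$$\|E\|\le C_K\lambda\sqrt\Pi\le1.\tag{12}$$
Thus $\|Y\|\le2\|S\|+1\le C_K$. The last row of $W$ and the last column of $U$ have norm at most $\|Y\|\|S\|$, so $\|W\|,\|U\|\le C_K$ as well.

Now let $j<k$ lie in $J$. We compute $s_j^{\mathrm T}(B_{k+1}-B_{j+1})s_k$ in two ways, from (1) and from the secant equations $B_{i+1}s_i=y_i$. The result is
$$\sum_{j\le i<k}\frac{(y_i^{\mathrm T}s_j)(y_i^{\mathrm T}s_k)}{\pi_i}=\sum_{j<i\le k}\frac{(g_i^{\mathrm T}s_j)(g_i^{\mathrm T}s_k)}{\gamma_i}.$$
In matrix form,
$$W^{\mathrm T}U=\sum_{a<i\le b}\frac{\phi_i\psi_i^{\mathrm T}}{\gamma_i}.$$
Here $\phi_i$ and $\psi_i$ are obtained from $S^{\mathrm T}g_i$ by keeping the entries with index $<i$ and $\ge i$, respectively, and setting the others to zero. Differences of gradients are sums of the $y_l$, so for $j<i\le k$,
$$(\phi_i)_j=-\frac{\sigma_j}{\sqrt{\pi_j}}+\sum_{l<i}\sqrt{\pi_l}\,W_{lj},\qquad(\psi_i)_k=-\frac{\sigma_k}{\sqrt{\pi_k}}-\sum_{l\ge i}\sqrt{\pi_l}\,U_{lk},$$
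where $l$ runs over $J$. By (iii), $|\phi_i|,|\psi_i|\le C_K\Pi(J)^{1/2}$. Hence $\|W^{\mathrm T}U\|\le C_K\epsilon_0$.

The last row of $U$ is zero. By induction, $W$ without its last row and column has an inverse of norm at most $4/3$. So $\|U\|\le\frac43C_K\epsilon_0$, and we choose $\epsilon_0$ to make this at most $1/8$.

The matrix $W-I-U^{\mathrm T}$ is the strictly lower part of $Y^{\mathrm T}S-S^{\mathrm T}Y=E^{\mathrm T}S-S^{\mathrm T}E$. Taking the strictly lower part multiplies the norm by at most $\lambda$. Indeed, repeated bisection divides that part into at most $\lambda$ families of rectangles, with disjoint rows and columns within each family. By (12),
$$\|W-I-U^{\mathrm T}\|\le2\lambda\|E\|\|S\|\le C_K\lambda^2\sqrt\Pi\le\tfrac18.$$
Finally,
$$\tfrac12\|S\|^2\le\|S^{\mathrm T}M_aS\|\le\|W\|+\|U\|+\|E\|\|S\|\le\tfrac32.$$
This proves (11). In particular, the points $x_a,\dots,x_{b+1}$ are within $2\sqrt\Pi$ of one another.

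*Step 2. Passing from block to block.* We may assume $R\ge\sqrt\Pi$. Divide the step indices greedily into maximal blocks $J_1,\dots,J_\varrho$, with first indices $0=k_1<\dots<k_\varrho$. For $i<\varrho$, the interval $J_i^+=[k_i,k_{i+1}]$ satisfies $G(J_i^+)>\epsilon_0/\Pi(J_i^+)$.

Fix $i_0<i_1\le\varrho$, and put $e=i_1-i_0$, $z_k=x_k-x_{k_{i_0}}$ and $Q_k=z_k^{\mathrm T}B_kz_k$. The matrix $B_k-g_kg_k^{\mathrm T}/\gamma_k$ is positive semidefinite and annihilates $s_k$. Therefore
$$Q_{k+1}=Q_k-\frac{(g_k^{\mathrm T}z_k)^2}{\gamma_k}+\frac{(y_k^{\mathrm T}z_{k+1})^2}{\pi_k},\qquad Q_k\ge\frac{(g_k^{\mathrm T}z_k)^2}{\gamma_k}.$$
On a block with first index $a$, the numbers $y_k^{\mathrm T}z_{k+1}/\sqrt{\pi_k}$ form the vector $Y^{\mathrm T}z_a+W(\sqrt{\pi_k})_k$. By (11) its length is at most $7R$. Summing from $Q_{k_{i_0}}=0$, we obtain for $i_0\le i<i_1$
$$\sum_{k_i<k\le k_{i+1}}\frac{(g_k^{\mathrm T}z_k)^2}{\gamma_k}\le49R^2e.$$

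Each step index lies in at most two of the $J_i^+$. So among the last $\lceil e/2\rceil$ of these values of $i$, one has $\Pi(J_i^+)\le4\Pi/e$. For this $i$, some $k\in(k_i,k_{i+1}]$ satisfies $|g_k^{\mathrm T}z_k|\le14R\sqrt{\Pi/\epsilon_0}$. By (iv) and Step 1,
$$|x_{k_{i+1}}-x_{k_{i_0}}|\le C_K(R\sqrt\Pi)^{1/2},\qquad i_1-(i+1)<e/2.$$

Start from $i_0=1$ and repeat with $i+1$ in place of $i_0$. We reach any given block in at most $\lambda$ rounds. Every iterate is within $2\sqrt\Pi$ of the first point of some block. Hence $R\le C_K\lambda(R\sqrt\Pi)^{1/2}$, which is the assertion. □

**Proof of Lemma 3.3:** Normalize at $x_j$, so that $F\le1$ at all later iterates. Let $r\le1/200$ be a constant to be chosen. The constants $C$ below do not depend on $r$.

Suppose first that $x_j,\dots,x_{k'}$, for some $k'\le k$, lie within $2r$ of $x_j$. Consider a step $i$ between them. By Lemma 4.1(b), the decrease of $F$, and (2),
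$$\tfrac14|s_i|^2\le-\nabla F(x_i)^{\mathrm T}s_i\le\sigma_i\le\frac{\pi_i}{1-c_2}\le\frac{2|s_i|^2}{1-c_2}.\tag{13}$$
On the segment of this step, $|\nabla F^{\mathrm T}s_i|\le\sigma_i+2|s_i|^2$, and so $|\eta^{\mathrm T}s_i|\le C|s_i|^2$. Since $\nabla^2P=M-(1-\theta)\eta\eta^{\mathrm T}$, it follows that on the segment
$$|\nabla^2P\,s_i-M(x_i)s_i|\le C|s_i|^2,\qquad|\nabla^2P\,s_i-s_i|\le Cr|s_i|.\tag{14}$$
Thus the nonconvexity of $f$ affects $y_i$ only to second order.

For $j\le i\le i'\le k'$, strong convexity of $F$ on the ball gives
$$\tfrac14|x_{i'}-x_i|^2\le|g_{i'}^{\mathrm T}(x_{i'}-x_i)|+F(x_i)-F(x_{i'}).$$
By convexity, $F(x_i)-F(x_{i'})\le\sum_{i\le l<i'}\sigma_l$. Together with (13), (14) and Lemma 4.1(b), this verifies (i)–(iv) of Lemma 4.3, with $M_i=M(x_i)$ and $K=C$. By Lemma 4.2 and (13), $\Pi\le C\tau$. Since there are at most $n$ steps, Lemma 4.3 bounds the diameter by $C\sqrt{\tau_0}$ when $\tau_0$ is small.

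Given $r$, choose $\tau_0$ so that this bound is at most $r$. By Lemma 4.2, we may also arrange that a step of depth at most $\tau$ starting within $r$ of $x_j$ has length at most $r$. Induction on $k'$ then shows that all of $x_j,\dots,x_k$ lie within $r$ of $x_j$.

Now consider one of these steps, and let $\beta=\pi_i/\sigma_i\ge1-c_2$. If (3) holds, then $\beta\le1$. If (4) holds, Taylor's formula and (14) give $\frac12(1-Cr)\pi_i\le(1-c_1)\sigma_i$, so $\beta\le2-c_1$ for small $r$. In both cases
$$|1-\beta|\le\vartheta:=\max(c_2,1-c_1)<1.$$
Put $\delta=\frac13\ln(2-\vartheta^2)$. By (14), the matrix (10) satisfies $D(I,M')\le Cr$. By Claims 3.1 and 3.2, each step therefore decreases $\ln\Omega(B_i,g_i,I)$ by at least $3\delta-Cr$.

After the last step, move the third argument from $I$ to $H(x_k)$ along the segment $[x_j,x_k]$, and then multiply it by $F(x_k)^\theta$. By Claim 3.2, Lemma 4.1 and (8), this costs at most $C\kappa r+2\theta n(f_j-f_k)$. Choosing $r$ with $Cr\le\delta/2$ completes the proof. □

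**Proof of Lemma 3.4:** Put $\Delta_k=f_k-f_{k+1}$, so that $\sum_{k<N}\Delta_k\le\Delta$. If (3) holds, then $d_k=\Delta_k$. Otherwise (4) holds, and for either choice of $P$ it gives
$$a:=-\eta(x_k)^{\mathrm T}s_k\le\Delta_k/c_1.$$
Use $\rho$ and the convex function $\chi$ of (9). We have $\chi'(0)=-a/\rho$ and $\chi'(1)=\rho\,\eta(x_{k+1})^{\mathrm T}s_k>0$. There are three cases.

If $\rho\ge1/2$, then $d_k\le-\chi'(0)\le2\Delta_k/c_1$.

If $\rho<1/2$ and the step is regular, then $d_k\le\Delta_k+\chi'(1)\le\Delta_k+\rho a\le2\Delta_k/c_1$.

In the remaining case, (9) and the convexity of $\Phi$ give
$$a/\rho\ge\chi(1)-\chi(0)-\chi'(0)\ge p(1/\rho-1+\ln\rho).$$
Since $\rho<1/2$, we get $a\ge p(1-\rho+\rho\ln\rho)>p/7$, and so $\Delta_k\ge c_1p/7$. Also $d_k\le\Delta$, because $c^{\mathrm T}x>\varepsilon$ on the whole segment. Hence $d_k\le7\Delta\Delta_k/(c_1p)$.

Summing over $k$ proves the lemma. □

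**Proof of Theorem 3.1:** We divide the steps into runs. From the current index $j<N$, take the largest $k\le\min(j+n,N)$ with $d_j+\dots+d_{k-1}\le\tau$. The steps $j,\dots,k-1$ form a run, possibly empty. If $k<\min(j+n,N)$, call step $k$ exceptional and continue from $k+1$. Otherwise continue from $k$.

An exceptional step and the run before it have total depth greater than $\tau$. By Lemma 3.4, the number $N'$ of exceptional steps is at most $C\Gamma/\tau$. At most $N'+1$ runs have fewer than $n$ steps. For a run of $n$ steps, $-2\delta n+\frac12\delta\kappa\le-\delta n$. Lemmas 3.2–3.4 now give
$$\ln\Omega_N-\ln\Omega_0\le-\delta(N-N')+C\kappa(N'+1+\Gamma)+2\theta n\Delta.$$

On the other hand, $g^{\mathrm T}M^{-1}g=F^\theta\eta^{\mathrm T}H^{-1}\eta$. By Claim 3.2 and Lemma 3.1,
$$\ln\Omega_0-\ln\Omega_N\le\ln4+3n+2D(B_0,M(x_0))+\theta\Delta.$$
Adding the two inequalities proves the theorem. □

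**Proof of Lemma 3.5:** By (7), each move has length at most $\sqrt2/200$ in the norm of $H(z)$. By Lemma 4.1(b), it stays in $\operatorname{Int}X$ and multiplies $\nabla F^{\mathrm T}\xi$ by a factor between $1-\frac1{100}$ and $1-\frac1{400}$. So (3) always holds. After $j$ repetitions,
$$\frac{\nabla P(z)^{\mathrm T}\xi}{g_k^{\mathrm T}\xi}\le\exp\Bigl(-\frac j{400}+f_k-f(z)\Bigr).$$
If the search has not stopped, the left side exceeds $c_2$, and so $j\le C(1+f_k-f(z))$. As long as $c^{\mathrm T}z>\varepsilon$, the total decrease of $f$ over all searches is at most $\Delta$. □

**Proof of Corollary 3.1:** The vertices of $X$ have size $O(L)$. Choose $\varepsilon=2^{-O(L)}$ below the least positive objective value of a vertex. From a feasible point with $c^{\mathrm T}x\le\varepsilon$, the usual rounding procedure reaches a vertex of no larger value, hence an optimal vertex, in $O(mn^2)$ operations.

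The slacks and the objective value are at most $2^{O(L)}$ on $X$, and at least $2^{-O(L)}$ at $x_0$. Hence $\Delta$ and $|f(x_0)|$ are $O(mL)$, and $\|H(x_0)\|\le2^{O(L)}$. By Lemma 4.1(b), the ellipsoid $(x-x_0)^{\mathrm T}H(x_0)(x-x_0)\le10^{-4}$ lies in $X$, so $\|H(x_0)^{-1}\|\le2^{O(L)}$ as well. Therefore
$$D(I,M(x_0))=O(nL+\theta nmL).$$

Boundedness implies $m>n$. For $q=2m$ we thus have $\kappa\le2\sqrt n$, and for $q=m+1$ we have $\kappa\le2n$. The table follows from Theorem 3.1.

Finally, store $B_k^{-1}$ and update it by the inverse form of (1). Apart from the line search, an iteration then takes $O(mn)$ operations. Once $A\xi$ and $c^{\mathrm T}\xi$ are known, each repetition in Lemma 3.5 takes $O(m)$ operations. This gives the stated total. □
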